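# On the Limits of Reward-Free Models in Imitation Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Xu, Li, Yu and Luo reduce imitation learning with unknown transitions to reward-free exploration: learn a model that evaluates every policy to accuracy $\eta$, then imitate inside it. Their fast expert sample complexity $\widetilde O(SH^{3/2}/\varepsilon)$ also uses a second round of interaction, after the demonstrations arrive. We determine, up to logarithmic factors, when this round can be dropped and how short it can be. Without it, if $\eta\ge C\varepsilon/H$, every learner needs $\Omega(SH^2/(\varepsilon\log H))$ demonstrations, almost as many as behavioral cloning needs with no model. If $\eta\le c\varepsilon/(H\log H)$, then $O(SH^{3/2}/\varepsilon)$ demonstrations suffice. At the accuracy used by Xu et al., a learner whose number $m$ of demonstrations lies between these rates needs $\widetilde\Theta(S^2H^3/(m\varepsilon^2))$ further episodes, even when the expert is optimal. Finally, their horizon-free guarantee on Reset Cliff is unattainable for every $\eta>0$, with any finite number of interactions.

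## 1 Introduction

Knowing the transitions makes imitation cheaper. With $S$ states, horizon $H$ and a deterministic expert, behavioral cloning (BC) needs order $SH^2/\varepsilon$ demonstrations to reach policy value gap $\varepsilon$. With known transitions, MIMIC-MD needs only $O(SH^{3/2}/\varepsilon)$ [2].

Xu, Li, Yu and Luo [1] carry this gain over to unknown transitions. Their framework first runs reward-free exploration to obtain a model that evaluates all policies uniformly well. It then matches state-action distributions in that model. The model error enters their bound additively [1, Proposition 4].

The framework alone gives them the slower rate $\widetilde O(SH^2/\varepsilon^2)$ of vanilla adversarial imitation learning (VAIL). For the fast rate, their algorithm MB-TAIL returns to the environment and replays a BC policy for $\widetilde O(SH^2/\varepsilon^2)$ episodes. They explain that the error of performing this step inside the model is hard to bound [1, Appendix B.2]. We ask whether the obstacle is real:

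> **Is a model that evaluates every policy accurately enough for fast imitation?**

### 1.1 Problem Formulation

The learner receives a model whose policy values are within $\eta$ of the truth, for all Markov policies and all rewards. This is the guarantee used in [1, Proposition 4]. The learner also receives $m$ expert trajectories. It may then collect $n$ episodes adaptively, without observing rewards, and its computation is unrestricted.

**Challenges.** An interaction lower bound typically hides the consequences of actions from the learner. An accurate model reveals those consequences, so a hard instance must hide something else. The upper bound has a different difficulty. The guarantee concerns one-step marginals, whereas MIMIC-MD uses the law of entire trajectories.

### 1.2 Our Contributions

First, we locate a threshold at $\eta\approx\varepsilon/H$ (Table 1). Above it, the model saves at most a factor $O(\log H)$ over BC. Just below it, the full known-transition bound is available. Model error is thus amplified by a factor $H$ in imitation, although planning with a known reward loses only $2\eta$. The lower bound holds already with five states and two actions.

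*Table 1. Expert sample complexity without further interaction, for $\varepsilon\le1$.*

| Model accuracy | Demonstrations |
|---|---|
| No model [2] | $\Theta(SH^2/\varepsilon)$ |
| $\eta\ge C\varepsilon/H$ | $\Omega(SH^2/(\varepsilon\log H))$ for every learner |
| $\eta\le c\varepsilon/(H\log H)$ | $O(SH^{3/2}/\varepsilon)$ |

Second, we determine the length of the replay round at the accuracy $\eta=\varepsilon/16$ used for MB-TAIL (Table 2). It can be shortened by a factor $\sqrt H/\varepsilon$, and no further up to logarithms.

*Table 2. Further episodes when $\eta=\varepsilon/16$ and $m=\widetilde\Theta(SH^{3/2}/\varepsilon)$.*

| MB-TAIL [1] | Our upper bound | Our lower bound |
|---|---|---|
| $\widetilde O(SH^2/\varepsilon^2)$ | $O(SH^{3/2}/\varepsilon)$ | $\widetilde\Omega(SH^{3/2}/\varepsilon)$ |

Finally, we show that the two main results of [1] cannot be combined. On Reset Cliff, exact transitions give a horizon-free sample complexity. For $0<\eta\le\varepsilon/4$, it is $\Theta(SH/\varepsilon)$.

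### 1.3 Related Work

The known-transition bound and the offline lower bound are from [2]. The factor $H^{3/2}$ is unavoidable for guarantees that hold with high probability [3]. Our hard instance borrows from [3] the idea of rare decisions that feed two absorbing states.

The closest negative results show that total-variation matching to the empirical distribution has a slow rate [1, 4, 5]. Swamy et al. [4] also observe that choosing the better of this method and BC remains suboptimal. Those results concern particular algorithms, while ours concerns every learner. The later paper [6] isolates uniform policy evaluation as the property needed from exploration, and retains the replay round. The interaction lower bound of [7] gives the learner no model. Our accuracy condition is an approximate form of value equivalence [8].

We use moment matching from support-size estimation, in the Chebyshev form of Wu and Yang [9]. The upper bounds use the sample split of [2], the performance difference identity [10], and median-of-means estimation in a general norm [11].

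## 2 Preliminary

**Episodic Markov Decision Process.** There are $S$ states, at least two actions, and horizon $H$. Transitions, policies and rewards may depend on the step. Rewards lie in $[0,1]$; a *signed reward* lies in $[-1,1]$. For a Markov policy $\pi$, let $d_h^\pi$ be the law of $(s_h,a_h)$, so that $V_r^\pi=\sum_h\langle d_h^\pi,r_h\rangle$. We write $\|d\|_1=\sum_h\|d_h\|_1$. Hats on $d$, $V$ and related quantities refer to the model.

**Definition 1.** A model is *$\eta$-accurate* if $|V_r^\pi-\widehat V_r^\pi|\le\eta$ for all Markov policies $\pi$ and rewards $r$. Equivalently, $\|d^\pi-\widehat d^\pi\|_1\le2\eta$ for all such $\pi$.

**Imitation Learning.** An instance consists of an MDP, a deterministic expert $\pi^E$, and an $\eta$-accurate model, all fixed before the demonstrations $\mathcal D$ are drawn. The learner outputs a Markov policy $\bar\pi$. Define
$$\mathrm{Gap}(m,n,\eta)=\inf_{\text{learners}}\ \sup_{\text{instances}}\big(V^{\pi^E}-\mathbb E V^{\bar\pi}\big).$$
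Let $\mathrm{Gap}_{\rm opt}$ be the same quantity over instances whose expert is optimal. Both are nonincreasing in $m$ and $n$.

**Notation.** Logarithms are natural, and $[k]=\{1,\dots,k\}$. We use the standard missing-mass bound: after $k$ independent samples from a law on $S$ points, the expected mass of the unseen points is at most $S/(ek)$.

## 3 Imitation with an Accurate Model

### 3.1 When Does a Model Fail to Help?

The long-term effect of a decision is the frequency with which it is met, times its effect per visit. An accurate model must get this product right, but it can misstate the two factors cheaply. Demonstrations sample decisions according to the first factor. The following instances exploit this mismatch.

**Definition 2 (Hidden Traffic).** Let $S\ge5$ and $H\ge4$, and put
$$R=\lfloor (S-1)/4\rfloor,\qquad k=\lfloor H/2\rfloor-1,\qquad w=1/(Rk).$$
There is a start state $o$ and there are $R$ gadgets. Gadget $j$ has a decision state $x_j$, a bypass state $b_j$, and absorbing states $u_j^+,u_j^-$. Other states are unreachable. Two actions are named $\pm1$, and any further action copies $+1$.

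A *slot* is a pair $(j,i)\in[R]\times[k]$. The parameters are numbers $0<\beta\le p$, signs $\sigma_j,\xi_{ji}\in\{\pm1\}$, and weights $X_{ji}\in[1,w/(2p)]$. Put $e_{ji}=\sigma_j\xi_{ji}$.

- Whatever the actions, an episode spends a uniform number $i\in[k]$ of steps at $o$ and then enters a uniform gadget $j$. At step $i+1$ it is at $x_j$ with unconditional probability $pX_{ji}$, and at $b_j$ with unconditional probability $w-pX_{ji}$.
- It next moves to $u_j^+$ or $u_j^-$. Call $\Pr(u_j^+)-\Pr(u_j^-)$ the *drift* of this move. The drift is
$$\frac{\beta(a-e_{ji})}{2pX_{ji}}\ \text{ from $x_j$ under action $a$},\qquad \frac{\beta e_{ji}}{2(w-pX_{ji})}\ \text{ from $b_j$}.$$
- The expert plays $e_{ji}$ at $x_j$ in step $i+1$, and $+1$ elsewhere. The reward is $1$ at the states $u_j^{\sigma_j}$ and $0$ elsewhere.

The *reference model* uses the same transition formulas with $X_{ji}=1$ and $e_{ji}=0$.

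**Proposition 1.** The reference model is $p\sum_{j,i}(X_{ji}-1)$-accurate. If $\pi$ has mean action $y_{ji}$ at $x_j$ in step $i+1$, then
$$V^{\pi^E}-V^\pi=\frac\beta4\sum_{j,i}(H-i-1)(\xi_{ji}-\sigma_jy_{ji}).\tag{1}$$

A wrong frequency affects the state distribution for one step, while a wrong decision affects it for at least $H/2$ steps. This is the source of the factor $H$.

**Example 1 (Replay inside a $0$-accurate model).** Take $X_{ji}=\xi_{ji}=1$ and $\beta=p=1/m$, with $m$ large. The reference model is then $0$-accurate. The MIMIC-MD estimator splits the data in half. It uses the dynamics for trajectories that stay on states seen in the first half, and uses the second half for the remaining trajectories.

Suppose that we give it the model as its dynamics. With probability tending to one, the first half covers all reachable states other than decision states. In expectation, it misses at least half of the decisions. A missed slot contributes zero to the expected estimate of $d(u_j^+)-d(u_j^-)$, since neither the model's bypass nor the expert's true move from $x_j$ has any drift. Its true contribution is $\sigma_j/(2m)$. The expected $\ell_1$ estimation error is therefore $\Omega(SH^2/m)$.

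To defeat every estimator, we let the expert follow $\sigma_j$ at almost all slots. We then give a few slots enough extra traffic to erase this preference from the sample.

**Lemma 1.** Let $L\ge2$ be an integer, let $\theta\in(0,1]$, and put $\Lambda=400L^2/\theta$. There is a random pair $(X,\xi)\in[1,\Lambda]\times\{\pm1\}$ such that
$$\mathbb E[X-1]\le4,\qquad \Pr(\xi=-1)\le\theta/100,\qquad \mathbb E[\xi X^t]=0\quad(1\le t\le L).$$

In the next two theorems, $c_0\in(0,1]$ is an absolute constant, $S\ge5$, $H\ge4$, and $N=m+n\ge SH\log H$. Terms with $n=0$ in the denominator are omitted. Put
$$q_\theta=\min\Big\{\eta,\ \frac{\theta SH}{N\log H}\Big\}.$$

**Theorem 1 (Lower Bound for Every Learner).**
$$\mathrm{Gap}(m,n,\eta)\ \ge\ c_0\min\Big\{Hq_1,\ H\sqrt{Sq_1/n},\ H\sqrt{S/N}\Big\}.$$

**Theorem 2 (Lower Bound with an Optimal Expert).** For every $\theta\in(0,1]$,
$$\mathrm{Gap}_{\rm opt}(m,n,\eta)\ \ge\ c_0\min\Big\{\eta/\theta,\ Hq_\theta,\ H\sqrt{Sq_\theta/n},\ H\sqrt{S/N}\Big\}.$$

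For $n=0$, Theorem 1 reads
$$\mathrm{Gap}(m,0,\eta)\ge c_0\min\Big\{H\eta,\ \frac{SH^2}{m\log H},\ H\sqrt{\frac Sm}\Big\}.$$
Apart from the logarithm, the last two terms are the rates of BC and VAIL.

**Remark 1.** The model can answer any evaluation query within $\eta$ and any planning query within $2\eta$. The theorems therefore cover every algorithm that accesses the dynamics through such approximate oracles. The discriminator, regularizer, stopping rule and number of queries are arbitrary, and may depend on the demonstrations.

### 3.2 When Does a Model Suffice?

The factor $H$ in Theorem 1 is optimal up to a logarithm.

**Theorem 3 (Imitation without Replay).** There is an absolute constant $C_0$ such that, for $H\ge2$,
$$\mathrm{Gap}(m,0,\eta)\le C_0\Big(\frac{SH^{3/2}}m+\eta H\log H\Big).$$

Example 1 shows that a different estimator is needed even at $\eta=0$. Split $\mathcal D$ into $\mathcal D_1$ and $\mathcal D_2$, of sizes $\lceil m/2\rceil$ and $\lfloor m/2\rfloor$. Let $\pi^0$ be a deterministic BC policy built from $\mathcal D_1$. We use the model to compute the advantage, relative to $\pi^0$, of each action in $\mathcal D_2$. We then choose a policy whose expected advantages match robust averages of these observations. Appendix A.4 gives the precise objective.

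### 3.3 Beyond a Single Round of Exploration

Above the threshold, a short replay round restores the fast rate. Collect $n$ episodes $\mathcal D'$ of $\pi^0$ in the true environment. A trajectory $\tau$ is *flagged* at step $t$ if, for some $h\le t$, its state $s_h$ does not occur at step $h$ in $\mathcal D_1$. Let $f_t(\tau)$ be the indicator vector of $(s_t,a_t)$ when $\tau$ is flagged at step $t$, and zero otherwise. Set
$$\widetilde d_t=\widehat d_t^{\pi^0}+\frac1{|\mathcal D_2|}\sum_{\tau\in\mathcal D_2}f_t(\tau)-\frac1n\sum_{\tau\in\mathcal D'}f_t(\tau),\tag{2}$$
and output a minimizer $\bar\pi$ of $\|\widehat d^\pi-\widetilde d\|_1$.

MB-TAIL uses replay to estimate the unflagged part of the distribution, whose mass can be close to one. Equation (2) uses it only for the flagged part, whose expected mass is at most $SH/m$.

**Theorem 4 (Imitation with Short Replay).** For $m\ge2$ and $n\ge1$,
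$$\mathrm{Gap}(m,n,\eta)\le6\eta+SH^{3/2}\Big(\frac{\sqrt3}m+\frac1{\sqrt{mn}}\Big).$$

**Corollary 1.** There are absolute constants $c,C,H_0>0$ such that the following hold for $S\ge5$, $H\ge H_0$ and target gap $\varepsilon\in(0,1]$.

- **(a)** If $\eta\ge C\varepsilon/H$ and $n=0$, then $m\ge cSH^2/(\varepsilon\log H)$ is necessary.
- **(b)** If $\eta\le c\varepsilon/(H\log H)$ and $n=0$, then $m\ge CSH^{3/2}/\varepsilon$ is sufficient.
- **(c)** Let $\eta=\varepsilon/16$ and $6SH^{3/2}/\varepsilon\le m\le cSH^2/(\varepsilon\log H)$. Then $n\ge9S^2H^3/(m\varepsilon^2)$ is sufficient, and $n\ge cS^2H^3/(m\varepsilon^2\log H)$ is necessary even for optimal experts.

## 4 Beyond the Worst Case

We use Reset Cliff as formalized in [1, Appendix D.6]. States are good or bad, and episodes start at good states. At a good state, the expert action earns $1$ and leads to a distribution whose support is exactly the set of good states. All other actions earn $0$ and lead to bad states. The bad set gives no reward and cannot be left. Action labels are arbitrary, and the learner is not told the partition.

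With exact transitions, VAIL needs only $O(S/\varepsilon^2)$ demonstrations on this class [1, Theorem 3]. Let $\mathrm{Gap}_{\rm RC}$ denote the minimax gap restricted to it.

**Theorem 5 (Horizon Dependence on Reset Cliff).** For $S\ge5$, $H\ge2$, $m\ge1$, every $\eta>0$ and every finite $n$,
$$\frac H{16}\min\Big\{1,\frac{\lfloor(S-2)/3\rfloor}m\Big\}\ \le\ \mathrm{Gap}_{\rm RC}(m,n,\eta)\ \le\ \frac{SH}m+2\eta.$$

The horizon-free result uses the fact that certain transition probabilities are positive. The class allows them to be arbitrarily small, so no fixed accuracy or interaction budget can detect them.

## 5 Conclusion

Uniform policy evaluation supports fast imitation only at accuracy about $\varepsilon/H$. At accuracy $\varepsilon/16$, a further round of interaction is necessary, and Corollary 1 gives its length up to one logarithm.

Theorems 1 and 2 concern learners that rely on the model's stated accuracy. They do not exclude an analysis that uses the raw exploration data or finer properties of a particular explorer. The logarithmic gaps remain open, as does the exact trade-off for optimal experts when $\eta\ll\varepsilon$. The learner in Theorem 4 solves a polynomial-size linear program, whereas the one in Theorem 3 takes time exponential in $S$.

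## Appendix A. Proof of Results in Section 3

### A.1 Proof of Proposition 1

The parameter restrictions put all drifts in $[-1,1]$. Slot $(j,i)$ sends total mass $w$ to $\{u_j^+,u_j^-\}$, with difference
$$\frac{\beta(y_{ji}-e_{ji})}2+\frac{\beta e_{ji}}2=\frac{\beta y_{ji}}2.$$
It therefore sends $w/2+\beta\sigma_jy_{ji}/4$ to the rewarding state, which is occupied for $H-i-1$ steps. The expert has $\sigma_jy_{ji}=\xi_{ji}$, which gives (1).

These masses, and the mass at $o$, are the same in the reference model. The only discrepancies are at $x_j$ and $b_j$ in step $i+1$, each of size $p(X_{ji}-1)$. Hence $\|d^\pi-\widehat d^\pi\|_1=2p\sum_{j,i}(X_{ji}-1)$ for every Markov policy. ∎

### A.2 Proof of Lemma 1

Put $a=400/\theta$ and $g=L-1$. Map $[-1,1]$ affinely onto $[a,a(1+g^2)]\subset[1,\Lambda]$. Let $z_0<\dots<z_g$ be the images of the extrema of the Chebyshev polynomial $T_g$, including the endpoints. Lagrange interpolation gives coefficients $c_i$ with
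$$f(1)=\sum_i c_if(z_i)\qquad\text{whenever }\deg f\le g.$$

Since $1$ lies to the left of all nodes, the $c_i$ alternate in sign. The rescaled $T_g$ takes alternating values $\pm1$ at the nodes. Therefore $\sum_i|c_i|=|T_g(z)|$, where $z$ is the preimage of $1$. We have $1<|z|\le1+2/g^2\le\cosh(2/g)$, so
$$\sum_i|c_i|\le\cosh2<4.$$

Consider the signed measure $\nu=\delta_1-\sum_i(c_i/z_i)\delta_{z_i}$. Its moments of orders $1,\dots,L$ vanish, and $|\nu|$ has total mass at least $1$. Draw $X$ from $|\nu|$ normalized, and let $\xi$ be the sign of $\nu$ at $X$. The moment conditions follow. Moreover,
$$\Pr(\xi=-1)\le\sum_i|c_i|/z_i\le4/a,\qquad \mathbb E[X-1]\le\sum_i|c_i|\le4.\qquad∎$$

### A.3 Proof of Theorems 1 and 2

Assume $\eta>0$, since otherwise there is nothing to prove. We keep $\theta$ general and take $\theta=1$ for Theorem 1.

**Parameters.** Let $L=\lceil\log(20H)\rceil\le4\log H$, and take $\Lambda$ from Lemma 1. Set
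$$p=\min\Big\{\frac L{8N\Lambda},\ \frac\eta{160Rk}\Big\},\qquad
\beta=\min\Big\{p,\ \frac1{10}\sqrt{\frac p{nk}},\ \frac1{10k\sqrt{NR}}\Big\}.\tag{3}$$
We have $S/8\le R\le S/4$ and $H/5\le k\le H/2$. Since $N\ge SH\log H$, it follows that $\Lambda p\le1/(2SH)\le w/2$. Thus all weights in $[1,\Lambda]$ are admissible in Definition 2. Also, $L/(8N\Lambda)=\theta/(3200NL)$, so $Rkp$ is at least an absolute constant times $q_\theta$.

**The prior.** Treat the gadgets independently. Draw $\sigma_j$ uniformly. Independently, draw $k$ independent pairs $(X_{ji},\xi_{ji})$ from Lemma 1, conditioned on
$$\sum_i(X_{ji}-1)\le80k,\qquad \#\{i:\xi_{ji}=-1\}\le\theta k/5.\tag{4}$$
By Markov's inequality, (4) has probability at least $9/10$ before conditioning. After conditioning, $\Pr(\xi_{ji}=-1)\le1/90$, so $\mathbb E\xi_{ji}\ge0.97$.

By Proposition 1, the reference model is $\eta/2$-accurate for every instance in the prior. It is the same model for all of them.

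**Indistinguishability.** Fix $j$ and the parameters of all other gadgets. Let $\mathbb P_\pm$ be the law of all the learner's observations and internal randomness, given $\sigma_j=\pm1$. We claim that
$$\mathrm{TV}(\mathbb P_+,\mathbb P_-)\le0.45.\tag{5}$$

*Step 1.* Remove the conditioning (4) in gadget $j$. This changes each law by at most $1/10$ in total variation.

*Step 2.* Replace every drift in gadget $j$ by zero, keeping the expert's actions. A binary law with drift $\Delta$ has KL divergence at most $\Delta^2$ from the fair law. Fix the gadget's parameters. In each episode, the bypass contributes at most
$$\sum_i\frac{\beta^2}{4(w-pX_{ji})}\le\frac{k\beta^2}{2w}$$
to the divergence. The decision state contributes zero in a demonstration, because the expert's action has no drift. In a learner's episode it contributes at most $\sum_i\beta^2/(pX_{ji})\le k\beta^2/p$, whichever actions are chosen.

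The chain rule and (3) bound the total divergence by
$$NRk^2\beta^2/2+nk\beta^2/p\le1/50.$$
By Pinsker's inequality and averaging over the parameters, this step changes each law by at most $1/10$.

*Step 3.* We compare the two resulting laws. Generate each of the $N$ episodes by first drawing a uniform slot and then marking the episode *eligible* with probability $\Lambda p/w$. An eligible episode in slot $(j,i)$ enters $x_j$ with probability $X_{ji}/\Lambda$. All other episodes in that slot enter $b_j$. The slots and marks are independent of the instance and of the learner's actions.

Let $N_i$ count the eligible episodes in slot $(j,i)$. Then
$$\Pr\big(\max_iN_i\ge L\big)\le k(eN\Lambda p/L)^L\le ke^{-L}\le1/20.$$
Condition on all slots and marks, and suppose that every $N_i<L$.

For each $i$, record the set $U_i$ of episodes that enter $x_j$ in slot $(j,i)$. If $U_i$ is nonempty, also record $e_{ji}$. Since gadget $j$ now has no drift, the learner's entire experience can be simulated from these records without knowing $\sigma_j$.

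Given $\sigma_j$, the records are independent across $i$. The probability of an empty record does not depend on $\sigma_j$. A nonempty record $(U,e)$ has probability
$$\mathbb E\Big[\frac{1+\sigma_je\xi}2\Big(\frac X\Lambda\Big)^{|U|}\Big(1-\frac X\Lambda\Big)^{N_i-|U|}\Big].$$
The polynomial in $X$ has degree at most $L$ and no constant term. By Lemma 1, the term containing $\sigma_j$ vanishes. The two modified laws therefore differ by at most $1/20$. Adding $2/10+2/10+1/20$ proves (5).

**The gap.** The output policy has $y_{ji}\in[-1,1]$, so (5) gives $\mathbb E[\sigma_jy_{ji}]\le0.45$. Since $H-i-1\ge H/2$, equation (1) shows that the gap averaged over the prior is at least
$$\frac{HRk\beta}{16}=\frac H{16}\min\Big\{Rkp,\ \frac1{10}\sqrt{\frac{R\cdot Rkp}n},\ \frac1{10}\sqrt{\frac RN}\Big\}.$$
Some instance attains at least this average. This proves Theorem 1.

**Making the expert optimal.** For Theorem 2, add the term $\eta/(\theta HRk)$ to the minimum defining $\beta$. At every slot with $\xi_{ji}=-1$, change the true drift from $x_j$ to zero for all actions. Leave the bypass and the reference model as in Definition 2.

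Actions now matter only where $\xi_{ji}=1$. There the expert plays $\sigma_j$, so it is optimal. Each changed slot moves at most $\beta/2$ mass between two absorbing states. By (4), the model error increases by at most
$$H\cdot\frac\beta2\cdot\frac{\theta Rk}5\le\frac\eta2.$$
The model is thus still $\eta$-accurate.

The proof of (5) is unchanged, because drifts have only been set to zero. The gap is now the sum in (1) without the terms having $\xi_{ji}=-1$, and those terms are nonpositive. The average gap is again at least $HRk\beta/16$, which proves Theorem 2. ∎

### A.4 Proof of Theorem 3

Assume $m\ge24S$, since otherwise the trivial bound $H$ suffices. Condition on $\mathcal D_1$. Let $\kappa_h$ be the expert's probability of occupying a state at step $h$ that is unseen at that step in $\mathcal D_1$. Put $\Delta_h=\|d_h^{\pi^E}-\widehat d_h^{\pi^E}\|_1$. Then
$$\mathbb E\kappa_h\le S/m,\qquad \sum_h\Delta_h\le2\eta.\tag{6}$$

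For a signed reward $r$, let $A_h^r(s,a)=Q_h^{\pi^0,r}(s,a)-V_h^{\pi^0,r}(s)$ be the advantage function of $\pi^0$. Let $\widehat A_h^r$ be its counterpart in the model. If $\pi^{(h)}$ follows $\pi$ through step $h$ and $\pi^0$ afterwards, then
$$V_r^{\pi^{(h)}}-V_r^{\pi^{(h-1)}}=\langle d_h^\pi,A_h^r\rangle,\tag{7}$$
and likewise in the model. For signed rewards, true and model values differ by at most $2\eta$.

**The learner.** For each $\ell=1,2,4,\dots$ below $H$ and each integer $u\ge0$, form the intervals
$$I=\{2u\ell+1,\dots,(2u+1)\ell\},\qquad J=(I+\ell)\cap[H].$$
Keep the pairs $(I,J)$ with $J\ne\emptyset$. Every pair of steps $h<t$ lies in exactly one set $I\times J$. For a signed reward supported on the steps in $J$, define
$$F_I(\pi,r)=\sum_{h\in I}\langle\widehat d_h^\pi,\widehat A_h^r\rangle.$$

This depends on $r$ only through the vector $v(r)=\widehat V_{\min J}^{\pi^0,r}\in\mathbb R^S$, and it is linear in that vector. These vectors form a compact symmetric convex set of dimension at most $S$. By the volume bound, this set has a $1/2$-net of size at most $5^S$ in its own norm. Hence there is a set $\mathcal N_{I,J}$ of at most $5^S$ such rewards with
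$$\sup_r|\phi(v(r))|\le2\max_{r\in\mathcal N_{I,J}}|\phi(v(r))|\quad\text{for every linear }\phi.\tag{8}$$

Take $4S$ disjoint groups from $\mathcal D_2$, each of size $b=\lfloor|\mathcal D_2|/(4S)\rfloor\ge m/(24S)$. In each group, average the statistic $\widehat Y=\sum_{h\in I}\widehat A_h^r(s_h,a_h)$. Let $M_I(r)$ be a median of these averages.

Let $\widehat K(\pi)$ be the expected number of steps, in the model, at which $\pi$ departs from $\pi^0$. The learner outputs a minimizer $\bar\pi$ of
$$\Psi(\pi)=\widehat K(\pi)+2\sum_{(I,J)}\max_{r\in\mathcal N_{I,J}}|F_I(\pi,r)-M_I(r)|.$$

**Reduction to the expert's loss.** Sum (7) in the model and split the true reward $r$ by steps. This expresses $\widehat V_r^\pi-\widehat V_r^{\pi^0}$ as $\sum_{(I,J)}F_I(\pi,r|_J)$ plus immediate-reward terms, whose total is at most $\widehat K(\pi)$ in absolute value. Apply this to $\pi^E$ and $\bar\pi$, and use (8) on each difference. We obtain
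$$V^{\pi^E}-V^{\bar\pi}\le2\eta+\Psi(\pi^E)+\Psi(\bar\pi)\le2\eta+2\Psi(\pi^E).\tag{9}$$
Accuracy also gives $\widehat K(\pi^E)\le\sum_h\kappa_h+\eta$.

**One reward.** Fix $(I,J)$ at scale $\ell$ and $r\in\mathcal N_{I,J}$. Along a fresh expert trajectory, write $A_h=A_h^r(s_h,a_h)$, define $\widehat A_h$ similarly, and put $Y=\sum_{h\in I}A_h$. We need three bounds.

First, $|A_h|\le2\ell$, and $A_h=0$ on states seen at step $h$ in $\mathcal D_1$. Given the trajectory through step $h$, the expected sum of the later terms of $Y$ is a difference of two values, by (7). Its absolute value is therefore at most $2\ell$. Expanding the square gives
$$\mathbb EY^2\le(4\ell^2+8\ell^2)\sum_{h\in I}\kappa_h.$$

Second, (7) expresses $\mathbb EY$ as the difference of the values of two Markov policies. The same difference in the model is $F_I(\pi^E,r)$. Hence
$$|\mathbb EY-F_I(\pi^E,r)|\le4\eta.$$

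Third, fix $h\in I$. Let $z(s)\in\{\pm1\}$ be the sign of $(A_h^r-\widehat A_h^r)(s,\pi_h^E(s))$. Define $\pi^\pm$ to follow the expert before step $h$, to follow it at step $h$ where $z(s)=\pm1$, and to follow $\pi^0$ otherwise. These policies are Markov, and
$$V_r^{\pi^+}-V_r^{\pi^-}=\langle d_h^{\pi^E},zA_h^r\rangle.$$
The corresponding difference in the model is $\langle\widehat d_h^{\pi^E},z\widehat A_h^r\rangle$, and the two are within $4\eta$. Since $|\widehat A_h^r|\le2\ell$,
$$\mathbb E|A_h-\widehat A_h|=\langle d_h^{\pi^E},z(A_h^r-\widehat A_h^r)\rangle\le4\eta+2\ell\Delta_h.$$

Together, these bounds show that each group average of $\widehat Y$ has expected distance from $F_I(\pi^E,r)$ at most
$$a_I=\ell\sqrt{\frac{12}b\sum_{h\in I}\kappa_h}+8\ell\eta+2\ell\sum_{h\in I}\Delta_h.$$

**All rewards.** If a median errs by more than $ta_I$, then at least $2S$ of the $4S$ independent groups do too. By Markov's inequality, this has probability at most $2^{4S}t^{-2S}$. A union bound over the net gives probability at most $\min\{1,(80/t^2)^S\}\le\min\{1,80/t^2\}$. Integrating over $t$ yields
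$$\mathbb E\Big[\max_{r\in\mathcal N_{I,J}}|F_I(\pi^E,r)-M_I(r)|\ \Big|\ \mathcal D_1\Big]\le18a_I.$$

At scale $\ell$, the intervals $I$ are disjoint and number at most $H/\ell$. By (6) and Jensen's inequality, the expected sum of their $a_I$ is at most
$$17SH\sqrt\ell/m+8H\eta+4\ell\eta.$$
Summing over the $\lceil\log_2H\rceil$ scales and substituting into (9) proves the theorem. ∎

### A.5 Proof of Theorem 4

Condition on $\mathcal D_1$, and put $\kappa=\sum_h\kappa_h$ with $\kappa_h$ as above. The policies $\pi^E$ and $\pi^0$ agree until a trajectory is flagged. Under either policy, the probability of being flagged is thus at most $\kappa$, and
$$d_t^{\pi^E}-d_t^{\pi^0}=\mathbb E_{\pi^E}f_t-\mathbb E_{\pi^0}f_t.$$

Both policies are deterministic, so under each of them $f_t$ uses at most $S$ coordinates. By the Bernoulli variance bound and Cauchy–Schwarz, an average of $g$ independent copies has expected $\ell_1$ error at most $\sqrt{S\kappa/g}$.

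Apply accuracy to $\pi^0$ and to $\pi^E$. Since $\mathbb E\kappa\le SH/m$ and $|\mathcal D_2|\ge m/3$, we get
$$\mathbb E\|\widetilde d-\widehat d^{\pi^E}\|_1\le4\eta+SH^{3/2}\Big(\frac{\sqrt3}m+\frac1{\sqrt{mn}}\Big).$$
Finally, the choice of $\bar\pi$ gives
$$V^{\pi^E}-V^{\bar\pi}\le2\eta+\tfrac12\|\widehat d^{\pi^E}-\widehat d^{\bar\pi}\|_1\le2\eta+\|\widetilde d-\widehat d^{\pi^E}\|_1.\qquad∎$$

### A.6 Proof of Corollary 1

Part (b) and the sufficiency in (c) follow by substitution in Theorems 3 and 4.

For (a), monotonicity lets us take $m=\lfloor cSH^2/(\varepsilon\log H)\rfloor$. This is at least $SH\log H$ when $H_0$ is large. We then have $Hq_1\ge\min\{C,1/c\}\varepsilon$ and $H\sqrt{S/m}\ge\varepsilon/\sqrt c$. Theorem 1 gives a gap above $\varepsilon$ for large $C$ and small $c$.

For the necessity in (c), suppose that $n<cS^2H^3/(m\varepsilon^2\log H)$. Then $n\le m$, so $SH\log H\le N\le2m$. Take $\theta=c_0/32$. For large $H_0$ we have $q_\theta=\theta SH/(N\log H)$. The four terms in Theorem 2 are then at least
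$$\frac{2\varepsilon}{c_0},\qquad \frac{\theta\varepsilon}{2c},\qquad \varepsilon\sqrt{\frac\theta{2c}},\qquad \frac\varepsilon{\sqrt{2c}}.$$
All exceed $\varepsilon/c_0$ when $c$ is small. ∎

## Appendix B. Proof of Results in Section 4

**Lower bound in Theorem 5.** Let $R=\min\{m,\lfloor(S-2)/3\rfloor\}$. Use states $o$, $b$, and $x_j,u_j^+,u_j^-$ for $j\in[R]$. Each $x_j$ has initial probability $1/(2m)$, and $o$ has the rest.

In the model, action $\pm1$ at $x_j$ leads to $u_j^\pm$. Action $+1$ at $o$ or $u_j^\pm$ stays in place. Every other move leads to the absorbing state $b$.

Draw independent uniform signs $e_j$. Declare $o$, all $x_j$ and all $u_j^{e_j}$ good, and every other state bad. The expert plays $e_j$ at $x_j$ and $+1$ elsewhere. The true transitions equal those of the model, except that an expert action at a good state jumps to a uniform good state with probability $\gamma>0$. With the prescribed rewards, this is a Reset Cliff instance.

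Choose $\gamma$ so that $\gamma H^2\le\eta$ and $\gamma H(m+n)\le1/8$. Coupling trajectories shows that the model is $\eta$-accurate. It also shows that the learner's observations agree with those for $\gamma=0$, except with probability $1/8$.

When $\gamma=0$, the demonstrations miss $x_j$ with probability at least $1/2$. On this event, neither they nor the interactions contain information about $e_j$. The output policy therefore chooses a wrong first action at $x_j$ with average probability at least $1/4-1/8$. Such an action forfeits all $H$ rewards, which the expert always collects. The average gap is at least $RH/(16m)$.

**Upper bound in Theorem 5.** Following [12], let $\widetilde r_h(s,a)$ indicate whether $(s,a)$ occurs at step $h$ in $\mathcal D$. Output a policy $\bar\pi$ that is optimal for $\widetilde r$ in the model. On Reset Cliff, $\widetilde r\le r$, so
$$V_r^{\bar\pi}\ge V_{\widetilde r}^{\bar\pi}\ge V_{\widetilde r}^{\pi^E}-2\eta.$$
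The missing-mass bound gives $\mathbb EV_{\widetilde r}^{\pi^E}\ge H-SH/m$, while $V_r^{\pi^E}=H$. ∎
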